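# How Long Can a Fake Data Sender Hide When He Learns from the Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

A fake data sender who watches ordinary data can retrain his generator until single fake pieces look ordinary. We ask whether the history of the source still exposes him, and how quickly. In our model, ordinary features are independent draws from a $d$-dimensional exponential family with bounded support. The receiver knows the parameter, sees only the features, and decides when to abandon the source for good, subject to a false alarm probability $\alpha$. The sender must learn the parameter while inserting fakes in real time. If he keeps up a share $\varepsilon$ of fakes, we prove that for fixed $d$ and $\alpha$ his minimax probability of surviving $n$ pieces is

$$n^{-\gamma+o(1)},\qquad \gamma=\frac d2\left(1-\sqrt{1-\varepsilon}\right)^2 .$$

The receiver's guarantee holds against every such sender, on average over any compactly supported prior with bounded density. The sender's guarantee holds against every rule. We also find the full trade-off between the survival and false alarm exponents. The minimax expected number of fakes consumed is infinite if $\gamma<1$, and is $\alpha^{-(1-\varepsilon)/(\gamma-1)+o(1)}$ as $\alpha\to0$ if $\gamma>1$. Finally, we determine which growth schedules for the number of fakes can escape detection forever, and we find the limiting value of the game with a known deadline.

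**Keywords:** fake data, game theory, sequential detection, sample amplification

## 1. Introduction

Many decisions rest on streams of reviews, reports and measurements that the decision maker did not collect. Anyone who can add to such a stream can usually read it as well. The ordinary pieces are then free training data for a generative model (Goodfellow et al. (2014)), and the fake pieces become harder to recognize as the stream grows.

Li and Whinston (2020) proposed to judge a source by its entire history. In their game, a sender ("he") mixes fake pieces into ordinary traffic, and a receiver ("she"), who knows the distribution of ordinary features, accumulates evidence against him. The distribution of his fakes never changes. They close with three open directions: a sender whose technology improves during the game, the choice of the dimension of the receiver's feature space, and strategic timing.

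The first direction puts the value of history itself in question. After seeing $t$ pieces, a sender can imitate the ordinary distribution with an error of order $t^{-1/2}$. The evidence in the next piece is then of order $1/t$, which barely fails to be summable. He can also correlate his fakes with the ordinary data, or use later fakes to offset earlier ones. It is unclear whether any evidence survives all such strategies.

We solve this problem for a receiver who commits to a rule for abandoning the source, when the features follow an exponential family of fixed dimension $d$ with bounded support. All guarantees for the receiver are averages over a prior on the parameter.

* **Improving technology.** Against senders who keep up a share $\varepsilon$ of fakes, we find the exact polynomial rate of detection and its trade-off with false alarms (Theorem 2). One rule attains it for all $\varepsilon$ and all horizons.
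* **Dimension.** Against these senders, the receiver can keep the expected number of fakes she consumes finite if $d>2/(1-\sqrt{1-\varepsilon})^2$. She cannot if $d$ is below this number (Theorem 6). Binary features are never enough.
* **Timing.** Senders who eventually always have at least $f(t)$ fakes among the first $t$ pieces can be caught with certainty if and only if $\sum_t f(t)^2/t^3=\infty$ (Theorem 8). If the share $\varepsilon$ is required only at a known deadline, the value has an explicit positive limit (Theorem 9).

The natural strategy of fitting a model to the stream and sampling from it is not optimal. Its exponent is worse by a factor of at least $(1+\sqrt{1-\varepsilon})^2$ (Theorem 7). Our sender makes his fakes echo recent ordinary pieces through a hidden balance, designed so that the echo leaves no correlation in the stream when his estimate is right.

The closest literature is on sample amplification (Axelrod et al. (2020, 2022)), whose roots include Le Cam (1974). There, an amplifier turns one batch of $n$ samples into a larger batch that must fool a verifier who knows the distribution. For broad classes of $d$-dimensional families, order $n/\sqrt d$ samples can be added, and the Gaussian location problem is solved exactly. That amplifier may rewrite and shuffle the batch, and he is inspected once. Our sender can only insert, must act in real time, and is inspected forever. We know of no earlier exponents or thresholds for this problem. For a fixed imperfect technology, the relevant limit is the square-root law of steganography and covert communication (Ker et al. (2008); Bash et al. (2013)).

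Our proofs build on several earlier ideas. Axelrod et al. (2020) observe that too successful an amplifier would yield too accurate an estimator. Lower bounds on expected cumulative estimation error follow from Rissanen (1986); see Grünwald and Kotłowski (2010). Merhav (2017) bounds exponential moments of a single estimation error. We need the sharp lower tail of the cumulative error, and we obtain it by tilting the posterior, as in risk-sensitive control (Whittle (1981)). The receiver's rules are tests of power one in the sense of Robbins (1970). The hidden balance is inspired by the output theorem for queues of Burke (1956) and by the insider of Kyle (1985), whose trades reveal his information while looking like noise.

## 2. Model Development

We keep the data traffic of Li and Whinston (2020). We change what the sender knows, and we replace their Markov equilibrium with a minimax criterion.

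### 2.1. Point Processes

Ordinary pieces arrive with constant intensity $\Lambda_0$. After each arrival the sender selects an intensity $\Lambda_a$ for fake pieces, so the next piece is fake with probability $\Lambda_a/(\Lambda_0+\Lambda_a)$. We write $\varepsilon_t$ for this probability at the $t$th piece and allow any $\varepsilon_t\in[0,1]$.

As in the original model, the receiver learns from content alone. She observes only the feature vectors $Y_1,Y_2,\dots$, and we measure time in pieces. Among the first $t$ pieces, $N_t$ are ordinary and $F_t=t-N_t$ are fake.

### 2.2. Players' Information Structure

Let $\nu$ be a probability measure on $\mathbb R^d$ whose support $\Omega$ is compact and lies in no affine hyperplane. The features $G_1,G_2,\dots$ of the ordinary pieces are independent with law $P_\theta$, whose $\nu$-density is

$$p_\theta(y)=\exp\{\omega(\theta)\cdot y-A(\omega(\theta))\}.$$

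The parameter $\theta$ is the mean, and it ranges over the interior $\Theta$ of the convex hull of $\Omega$. An example is the family of all positive distributions on $d+1$ categories.

Nature draws $\theta$ from a prior $\pi$ with bounded Lebesgue density on a compact set $K\subset\Theta$. The receiver knows $\theta$. The sender knows the model and how her rule depends on $\theta$, but he does not know $\theta$ and does not see her statistics.

Before piece $t$, he chooses $\varepsilon_t$ and a distribution on $\Omega$, using the past stream, his knowledge of which pieces were fake, and private randomness. With probability $\varepsilon_t$, the vector $Y_t$ is drawn from his distribution. Otherwise it is the next unused $G_j$. His memory and computation are unrestricted.

Let $U$ collect all randomness in the stream other than $\theta$ and the $G_j$. For fixed $j$, the event $\{N_t\le j\}$ is determined by $(U,G_1,\dots,G_j)$, and on that event so are $Y_1,\dots,Y_t$. We write $\Pr_\theta$ for probability given $\theta$ when the sender is present, and $\Pr$ for its average over $\pi$. We write $P$ for the law $P_\theta^{\otimes\infty}$ of a source with no sender.

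Let $\Sigma(\theta)$ be the covariance of $P_\theta$. Put $\langle u,v\rangle_\theta=u^\top\Sigma(\theta)^{-1}v$, with norm $|\cdot|_\theta$, and put $D(x,\theta)=\mathrm{KL}(P_x\|P_\theta)$. Uniformly for $x,\theta$ in compact subsets of $\Theta$ and $y\in\Omega$, we have $D(x,\theta)\asymp|x-\theta|^2$ and

$$D(x,\theta)=\tfrac12|x-\theta|_\theta^2+O(|x-\theta|^3),\qquad \frac{p_x(y)}{p_\theta(y)}=1+\langle x-\theta,y-\theta\rangle_\theta+O(|x-\theta|^2). \tag{1}$$

These are standard facts (Barndorff-Nielsen (1978)).

Fix compact convex sets $K',K''\subset\Theta$ with $K\subset\operatorname{int}K'$ and $K'\subset\operatorname{int}K''$, and fix a point $m_0\in K'$. Let $[x]$ be the Euclidean projection of $x$ onto $K'$. Bars denote running averages. The positive constants $c,C$ may change from line to line and are always uniform over $\theta\in K$.

### 2.3. Players' Payoff Structure

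The receiver uses the source up to a stopping time $\tau$, which may depend on $\theta$ and may be randomized. Abandonment is final, so seeing that she is still listening gives the sender no additional strategies. Her rule has *level* $\alpha$ if $P(\tau<\infty)\le\alpha$ for every $\theta\in K$. Throughout, $0<\alpha\le1/2$.

The sender wants the survival probability $\Pr(\tau>n)$, or the lifetime $E\tau$, to be large. The receiver wants it to be small. Since a sender who never cheats is harmless, we require him to deliver fakes.

**Definition 1** For $0<\varepsilon<1$, a sender is *$\varepsilon$-persistent* if almost surely $\sum_{s\le t}\varepsilon_s\ge\varepsilon t$ for all $t$.

This allows adaptive bursts followed by pauses. Section 6 considers other requirements. For a persistent sender, optional stopping gives

$$\varepsilon E[\tau\wedge n]\le EF_{\tau\wedge n}\le E[\tau\wedge n]. \tag{2}$$

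Thus the lifetime measures the expected number of fakes consumed, up to a constant factor. In the payoffs of Li and Whinston, an ordinary piece is worth $1$ and a fake costs $L$. By (2), the lifetime also measures the receiver's net loss whenever $\varepsilon>1/(1+L)$.

## 3. Equilibrium Analysis

We construct strategies that are best responses to each other at the level of exponents. Set

$$h=\sqrt{1-\varepsilon},\qquad \gamma=\frac d2(1-h)^2,\qquad \Gamma(\lambda)=\left(\max\{\sqrt\gamma-h\sqrt\lambda,\,0\}\right)^2 .$$

**Theorem 2** *There are rules $\tau_\alpha$ of level $\alpha$, not depending on $\varepsilon$, on the horizon, or on the density of $\pi$, with the following property. Let $0<\varepsilon<1$, and let $\log(1/\alpha_n)/\log n\to\lambda\in[0,\infty)$.*

*i) Uniformly over $\varepsilon$-persistent senders, $\Pr(\tau_{\alpha_n}>n)\le n^{-\Gamma(\lambda)+o(1)}$.*

*ii) For every $\eta>0$ there is a sender with $\varepsilon_t\equiv\varepsilon$, not depending on $n$, such that for all large $n$, all $\theta\in K$ and all rules $\tau$ of level $\alpha_n$,*
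$$\Pr\nolimits_\theta(\tau>n)\ge n^{-\Gamma(\lambda)-\eta}.$$

For a fixed level, the upper and lower values of the game are therefore both $n^{-\gamma+o(1)}$.

The proof uses three lemmas. The first bounds the chance that a sequence of estimators stays unusually accurate.

**Lemma 3** *Fix $c_0>0$. For $t\ge t_1\ge1$, let $n_t\ge c_0t$ be nondecreasing integers, let $\mu_t\in[0,1]$, and let $z_t\in K'$ be a function of $(U,G_1,\dots,G_{n_t})$. Put $M_t=n_t+\sum_{t_1\le s<t}\mu_s$, and let $\mathcal B$ be the event that $\bar G_{n_t}\in K'$ for all $t\ge t_1$. Then $\Pr(\mathcal B^c)\le Ce^{-ct_1}$, and for every $n$,*

$$E\Big[1_{\mathcal B}\exp\Big(-\sum_{t=t_1}^n\mu_tD(z_t,\theta)\Big)\Big]\le C\exp\Big(-\frac d2\sum_{t=t_1}^n\frac{\mu_t}{M_t}\Big). \tag{3}$$

*The constants depend only on $c_0$ and the model.*

**Proof** See the Appendix.

The receiver will monitor weighted running means. For $a\ge1$, define

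$$m_t=m_{t-1}+\frac a{t+a}(Y_t-m_{t-1}). \tag{4}$$

These means do not depend on $\theta$, so Lemma 3 will apply to them. The second lemma shows how accurate they are when there is no sender.

**Lemma 4** *Let $a>1$ and $\eta>0$. For every small enough $\delta>0$ there is a constant $C$ such that, for all $u>0$, with $P$-probability at least $1-e^{-u}$,*

$$T_n:=\sum_{t\le n}\min\{|m_t-\theta|_\theta,\delta\}^2\le(1+\eta)\Big(ad\log n+\frac{2au}{a-1}\Big)+C\quad\text{for all }n. \tag{5}$$

**Proof** See the Appendix.

The third lemma is the sender's construction. If he simply drew fakes from an estimate $P_m$, the mean of the stream would be biased by $\varepsilon(m-\theta)$. The lemma reduces the factor from $\varepsilon=1-h^2$ to $1-h$, and leaves almost no other trace.

**Lemma 5 (Echo block)** *Let $H\subset(0,1)$ be compact and let $\eta>0$. There are an integer $\ell$ and a constant $C$ with the following property. For each $h\in H$ and $m\in K'$ there is a strategy for $\ell$ pieces, with $\varepsilon_t\equiv1-h^2$, whose output law $Q$ satisfies, for every $\theta\in K$,*

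$$\frac{dQ}{dP_\theta^{\otimes\ell}}=1+(1-h)\langle m-\theta,X\rangle_\theta+\Delta\ \ge\ \frac1C,\qquad X=\sum_{t\le\ell}(Y_t-\theta). \tag{6}$$

*Here $|\Delta|\le C|m-\theta|$ and $\|\Delta\|_{L^2(P_\theta^{\otimes\ell})}\le\eta\sqrt\ell\,|m-\theta|_\theta+C|m-\theta|^2$.*

**Proof** *The strategy.* For large $\sigma$, let $k$ be the probability density on $\mathbb R^d$ proportional to $\exp(-\sqrt{1+|w/\sigma|^2})$. Its logarithm is $1/\sigma$-Lipschitz, and its third derivatives are bounded by $C\sigma^{-3}k$. For $y\in\Omega$ write $v=y-m$, and define

$$b(w,y)=\frac{k(w-v)-h^2k(w-v/h)}{(1-h^2)\,k(w)},\qquad Z(w)=\int b(w,y)\,P_m(dy).$$

As $\sigma\to\infty$, $b$ tends to $1$ uniformly, so we may assume $b>0$. Also, $\int k(w)b(w,y)\,dw=1$ for every $y$.

Expand the numerator of $b$ in powers of $v$. The linear term has mean zero under $P_m$. The quadratic term vanishes, because $1-h^2\cdot h^{-2}=0$. Hence $Z(w)=1+O(\sigma^{-3})$ uniformly in $w$. Choose $r=O(\sigma^{-3})$ in $(0,1)$ with $(1-r)Z\le1$.

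The sender keeps a private balance $w$, starting from $w_0\sim k$, and acts as follows.

* When an ordinary piece $y$ arrives, he adds $(1/h-1)(y-m)$ to $w$.
* When a fake is due, with probability $(1-r)Z(w)$ he keeps $w$ and draws $y$ from $b(w,y)P_m(dy)/Z(w)$. Otherwise he *resets*, drawing a new pair $(w,y)$ from $k(w)b(w,y)\,dw\,P_m(dy)$. In either case he then sends $y$ and subtracts $y-m$ from $w$.

*When the estimate is right.* Suppose that the ordinary pieces have law $P_m$. We claim that $(Y_1,\dots,Y_t,w_t)$ has law $P_m^{\otimes t}\otimes k$.

Assume this at $t-1$ and condition on $Y_1,\dots,Y_{t-1}$. If a fake is due, a reset has probability $1-(1-r)\int kZ=r$. So, before the subtraction, $(w,y)$ has density $(1-r)kb+rkb=kb$ with respect to $dw\,P_m(dy)$. The density of $(w_t,Y_t)$ at $(w,y)$ is therefore

$$h^2k(w+v-v/h)+(1-h^2)\,k(w+v)\,b(w+v,y)=k(w).$$

This proves the claim.

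Let $S$ be the sum of $Y_t-m$ over the block, and let $S^\circ$ be the same sum over its ordinary pieces. If no reset occurs, then $w_\ell-w_0=S^\circ/h-S$. The probability of a reset in the block is at most $\ell r$. Both sums have fourth moment $O(\ell^2)$, since $S$ is a sum of bounded independent centered vectors and $S^\circ$ is a martingale with bounded increments. By the Cauchy–Schwarz inequality,

$$E|S^\circ-hS|^2\le C\sigma^2+C\ell\sqrt{\ell r}.$$

With $\ell=\lceil\sigma^{5/2}\rceil$, this gives

$$E|S^\circ-hS|^2\le C\ell\sigma^{-1/4}, \tag{7}$$

where $C$ does not depend on $\sigma$.

*General $\theta$.* From here on, constants may depend on $\ell$. Only the ordinary draws depend on $\theta$. So the likelihood ratio of the full record of the block, for $\theta$ against $m$, is $\prod_{t\text{ ordinary}}p_\theta(Y_t)/p_m(Y_t)$. It is bounded below, and by (1) it equals $1+\langle\theta-m,S^\circ\rangle_m+O(|\theta-m|^2)$.

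By the claim, its conditional expectation under $m$ given $Y=(Y_1,\dots,Y_\ell)$ is $dQ/dP_m^{\otimes\ell}$. Divide this by

$$dP_\theta^{\otimes\ell}/dP_m^{\otimes\ell}=1+\langle\theta-m,S\rangle_m+O(|\theta-m|^2).$$

We obtain (6) with

$$\Delta=\big\langle m-\theta,\ E_m[hS-S^\circ\mid Y]\big\rangle_m+O(|m-\theta|^2).$$

Passing from $L^2(P_m^{\otimes\ell})$ to $L^2(P_\theta^{\otimes\ell})$ costs a factor $1+O(|m-\theta|)$. Jensen's inequality and (7) now give the bounds on $\Delta$ once $\sigma$ is large. ∎

**Proof of Theorem 2**

*The receiver's rule.* Enumerate the rational pairs $(a_i,\eta_i)$ in $(1,\infty)\times(0,1)$. For each pair, choose $\delta_i$ as in Lemma 4. Take it so small that, for $\theta\in K$,

$$|x-\theta|_\theta\le\delta_i\quad\Longrightarrow\quad x\in K'\ \text{ and }\ D(x,\theta)\le\tfrac12(1+\eta_i)|x-\theta|_\theta^2 .$$

Let $\tau_\alpha$ be the first $n$ at which the inequality in (5) fails for some $i\le n$, with parameters $a_i,\eta_i,\delta_i$ and $u=\log(2^i/\alpha)$. A union bound shows that this rule has level $\alpha$.

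*Part i).* We prove a stronger bound. For every $a\in(1,1/h)$ and $\eta>0$ there is a constant $C$ such that, for all $n$, all $\alpha$ and all $\varepsilon$-persistent senders,

$$\Pr(\tau_\alpha>n)\le C\,(n/\alpha)^\eta\ \alpha^{-h(1-ha)/(a-1)}\ n^{-\frac d2(1-h)(1-ha)}. \tag{8}$$

By continuity of the exponents, we may assume that $a$ is rational. Fix an index $i$ with $a_i=a$ and with $\eta_i=\eta'$ small. We may assume $n\ge i$.

On the event $\{\tau_\alpha>n\}$ we have $T_n\le C\log(n/\alpha)$. Since $|m_t-m_{t-1}|\le C/t$, the inequality $|m_t-\theta|_\theta>\delta_i$ forces $|m_s-\theta|_\theta>\delta_i/2$ for $(1-c)t\le s\le t$. In that case $T_t\ge c't$.

Put $t_1=\lceil C_1\log(n/\alpha)\rceil$ with $C_1$ large. Survival then implies $|m_t-\theta|_\theta\le\delta_i$ for $t_1\le t\le n$, and hence

$$\sum_{t=t_1}^nD([m_t],\theta)\le B:=(1+\eta')^2\Big(\frac{ad}2\log n+\frac a{a-1}\log\frac1\alpha\Big)+C.$$

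Let $n_t=\lceil(h^2+\eta')t\rceil$. By persistence and Azuma's inequality, $N_t\le n_t$ for all $t\ge t_1$, except with probability $Ce^{-ct_1}$. Let $z_t=[m_t]$ if $N_t\le n_t$, and let $z_t=m_0$ otherwise. This is a function of $(U,G_1,\dots,G_{n_t})$.

Apply Lemma 3 with the constant weight $\mu=h(1-ha)/a\in(0,1)$. Since $h^2+\mu=h/a$, we have $M_t\le(h/a+\eta')t+1$. Markov's inequality gives

$$\Pr(\tau_\alpha>n)\le Ce^{-ct_1}+Ce^{\mu B}\,(n/t_1)^{-\frac{d\mu}{2(h/a+\eta')}},$$

which also holds when $t_1>n$.

For large $C_1$, the first term is at most $Cn^{-d}$. The power of $t_1$ in the second term is at most $C(n/\alpha)^{\eta/2}$. As $\eta'\to0$, the exponents of $1/\alpha$ and of $1/n$ in that term tend to

$$\frac{\mu a}{a-1}=\frac{h(1-ha)}{a-1}\qquad\text{and}\qquad\frac{d\mu}2\Big(\frac ah-a\Big)=\frac d2(1-h)(1-ha).$$

This proves (8).

If $\Gamma(\lambda)=0$, part i) is trivial. If $\lambda=0$, let $a\downarrow1$ in (8). Otherwise take $a=1+\sqrt{2\lambda/d}$, which lies in $(1,1/h)$. The total exponent in (8) is then $\frac d2(1-ha)^2=\Gamma(\lambda)$.

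*Part ii).* If $\lambda=0$, take $a=1$. If $\lambda>0$, take $a>1$ slightly below $\min\{1+\sqrt{2\lambda/d},\,1/h\}$, so that

$$\tfrac d2(a-1)^2<\lambda,\qquad \tfrac d2(1-ha)^2<\Gamma(\lambda)+\eta/2 .$$

Take the block length $\ell$ from Lemma 5 with a small tolerance $\eta'$.

The sender runs recursion (4) on block averages: $m_j=m_{j-1}+\frac a{j+a}(Y^{(j)}-m_{j-1})$, where $Y^{(j)}$ is the average of block $j$. In block $j$ he plays a fresh echo block with estimate $[m_{j-1}]$. Let $Q$ be the law of the first $J=\lceil n/\ell\rceil$ blocks, and put $x_j=m_j-\theta$.

We compare both $P$ and $Q$ with an auxiliary law $R$. Under $R$, block $j$ consists of conditionally independent draws from $P_{\theta+\beta x_{j-1}}$, where $\beta=1-1/a$. These parameters lie in the compact set $a^{-1}K+\beta\operatorname{conv}\Omega\subset\Theta$.

Under $R$, the vectors $\zeta_j=Y^{(j)}-\theta-\beta x_{j-1}$ are bounded martingale differences, and

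$$(j+a)x_j=(j-1+a)x_{j-1}+a\zeta_j,\qquad E_R\big[\ell|\zeta_j|_\theta^2\mid\text{past}\big]=d+O(|x_{j-1}|).$$

Hence $E_R|x_j|^p\le C_pj^{-p/2}$ for each $p\ge1$. In particular, $\sum_jE_R|x_j|^3<\infty$. With $s=j+a$, we also have the identity

$$s|x_j|_\theta^2-(s-1)|x_{j-1}|_\theta^2=-\frac{s-1}s|x_{j-1}|_\theta^2+2a\frac{s-1}s\langle x_{j-1},\zeta_j\rangle_\theta+\frac{a^2}s|\zeta_j|_\theta^2 .$$

Sum it over $j\le J$. The left side is $O(1)$ in $L^1(R)$, and the middle terms on the right form a martingale with variance $O(\log n)$. Therefore

$$\ell\sum_{j\le J}|x_{j-1}|_\theta^2=a^2d\log n+O(\sqrt{\log n})\quad\text{in }L^1(R). \tag{9}$$

Now condition on the past, and write $x=x_{j-1}$. Note that $[m_{j-1}]-\theta=x+O(|x|^2)$, since the projection is inactive when $x$ is small. Relative to $P_\theta^{\otimes\ell}$, block $j$ has density $1+f$ under $R$ and $1+g$ under $Q$, where

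$$f=\beta\langle x,X\rangle_\theta+O(|x|^2),\qquad g=(1-h)\langle x,X\rangle_\theta+\Delta+O(|x|^2).$$

Both densities are bounded below, and $f,g=O(|x|)$. By Taylor's theorem, $\log\frac{1+f}{1+g}$ is $O(|x|)$, and its conditional mean under $R$ is

$$\tfrac12E_P(f-g)^2+O(|x|^3)\le\tfrac12(1/a-h+\eta')^2\,\ell|x|_\theta^2+O(|x|^3).$$

In the same way, $\log(1+f)$ has conditional mean $\frac12\beta^2\ell|x|_\theta^2+O(|x|^3)$. Summed over blocks, the centered terms have variance $O(\log n)$. By (9), in $R$-probability and uniformly in $\theta$,

$$\log\frac{dR}{dP}=\Big(\frac d2(a-1)^2+o(1)\Big)\log n,\qquad \log\frac{dR}{dQ}\le\Big(\frac d2(1-ha+a\eta')^2+o(1)\Big)\log n. \tag{10}$$

Let $\tau$ have level $\alpha_n$. If $\lambda=0$, then $R=P$ and $R(\tau>n)\ge1/2$. If $\lambda>0$, choose $\lambda'$ strictly between $\frac d2(a-1)^2$ and $\lambda$. The first part of (10) gives $R(\tau\le n)\le n^{\lambda'}\alpha_n+o(1)\to0$.

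In either case, for small $\eta'$ and large $n$, the second part of (10) gives

$$Q(\tau>n)\ge n^{-\Gamma(\lambda)-3\eta/4}\big(R(\tau>n)-o(1)\big)\ge n^{-\Gamma(\lambda)-\eta}.\qquad∎$$

## 4. An Illustrative Example

Because survival probabilities decay only polynomially, the dimension of the features decides whether the receiver's expected exposure is finite. Define

$$\mathcal E(\alpha)=\inf_{\tau\text{ of level }\alpha}\ \ \sup_{\varepsilon\text{-persistent senders}}E\tau,\qquad d^*(\varepsilon)=\frac2{(1-\sqrt{1-\varepsilon})^2}.$$

Then $\gamma=d/d^*(\varepsilon)$.

**Theorem 6** *i) If $d<d^*(\varepsilon)$, there is one sender with $\varepsilon_t\equiv\varepsilon$ against whom every rule of level at most $1/2$ has $E_\theta\tau=\infty$ for every $\theta\in K$.*

*ii) If $d>d^*(\varepsilon)$, then $\mathcal E(\alpha)$ is finite for every $\alpha$, and as $\alpha\to0$,*
$$\mathcal E(\alpha)=\alpha^{-\frac{1-\varepsilon}{\gamma-1}+o(1)}.$$
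*The rules $\tau_\alpha$ attain this rate.*

**Proof** See the Appendix.

Li and Whinston illustrate their game with $L=3$, $\Lambda_0=1$ and a maximum fake intensity of $3$. The receiver then breaks even at $\varepsilon=1/4$, and full capacity corresponds to $\varepsilon=3/4$.

| Share of fakes $\varepsilon$ | 0.10 | 0.25 | 0.50 | 0.75 |
|---|---|---|---|---|
| Critical dimension $d^*(\varepsilon)$ | 759.5 | 111.4 | 23.3 | 8 |

A receiver who records only the binary verdict of a detector has $d=1$. Since $d^*(\varepsilon)>2$ for every $\varepsilon$, she cannot keep her expected exposure finite. Yet Theorem 2 shows that she can catch every persistent sender with probability one. Eventual detection is thus a much weaker protection than it appears.

Above the threshold, extra features reduce the cost of caution. At $\varepsilon=1/2$, the exponent of $1/\alpha$ in $\mathcal E(\alpha)$ is about $1.74$ for $d=30$ and about $0.44$ for $d=50$.

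## 5. Off-equilibrium Analysis

A receiver might prepare only for the obvious learning strategy. Call the sender *naive* if $\varepsilon_t\equiv\varepsilon$ and he draws each fake from $P_{[m_{t-1}]}$, where $m_t$ is given by (4) with $a=1$. This sender refits the model to the stream after every piece and samples from the fit.

**Theorem 7** *For every $\alpha$ and $\eta>0$, some rule of level $\alpha$ holds the naive sender to $\Pr_\theta(\tau>n)\le Cn^{-d\varepsilon^2/2+\eta}$ for all $n$ and all $\theta\in K$.*

**Proof** See the Appendix.

The ratio of $d\varepsilon^2/2$ to $\gamma$ is $(1+h)^2$, which approaches $4$ for small $\varepsilon$. At $\varepsilon=1/4$, dimension $33$ suffices to give the naive sender a finite expected lifetime, while dimension $112$ is needed against the echo sender. A receiver who tests her defenses only against samples from a fitted generator may therefore choose far too few features.

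## 6. Strategic Timing

A sender who is not required to be persistent may slow down, or he may wait and learn before attacking. We treat these options in turn.

### 6.1. Slowing Down

Let $f$ be nondecreasing with $0\le f(t)\le t$. A sender *keeps the schedule $f$* if almost surely $F_t\ge f(t)$ for all large $t$.

**Theorem 8** *i) If $\sum_tf(t)^2/t^3=\infty$, then for each $\alpha$ there is a rule of level $\alpha$, depending on $f$, with $\Pr(\tau<\infty)=1$ against every sender who keeps the schedule.*

*ii) If the sum is finite, then for each $\eta>0$ some sender keeps the schedule while the law of his entire stream is within $\eta$ of $P$ in total variation, for every $\theta\in K$.*

**Proof** See the Appendix.

In case ii), no rule of level $\alpha$ ever stops the sender with probability above $\alpha+\eta$. For example, he can hide $t/(\log t)^{b}$ fakes among the first $t$ pieces, for all large $t$, exactly when $b>1/2$.

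### 6.2. Working toward a Deadline

Suppose both players know that a decision will be made after $n$ pieces. We now require only that $\sum_{t\le n}\varepsilon_t\ge\varepsilon n$ almost surely. Let $\Psi$ be the $\chi^2_d$ distribution function, and put $\kappa=\Psi^{-1}(1-\alpha)$.

**Theorem 9** *Fix $\varepsilon\in(0,1)$, $\alpha$ and $\eta>0$, and let $v=\Psi((1-\varepsilon)\kappa)$. For all large $n$:*

*i) some rule of level $\alpha$ has $\Pr(\tau>n)\le v+\eta$ against every such sender;*

*ii) some such sender has $\Pr_\theta(\tau>n)\ge v-\eta$ for every $\theta\in K$ and every rule of level $\alpha$.*

**Proof** See the Appendix.

The sender in part ii) raises his share smoothly, approximately along

$$\varepsilon_t=1-\Big(1+\frac{\varepsilon}{1-\varepsilon}\cdot\frac tn\Big)^{-2}.$$

The proof of part i) also covers an amplifier who receives $(1-\varepsilon)n$ ordinary pieces in advance and may rewrite them all. So, in fixed dimension, having to insert fakes in real time costs nothing in the limit. In high dimension, by contrast, keeping the original samples can prevent amplification altogether (Axelrod et al. (2020)).

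## 7. Conclusions and Future Directions

The history of a source exposes a persistent sender however well he learns. The evidence, though, grows only with the logarithm of the length of the history. As a result, detection times have polynomial tails, and the number of monitored features decides whether the expected exposure is finite.

Several questions remain open. We do not settle the boundary case $d=d^*(\varepsilon)$. Our results are asymptotic with $d$ fixed, so they do not give sharp bounds for moderate $n$. The receiver knows the ordinary distribution exactly, whereas in practice she would also be learning it. Finally, a receiver who could withdraw and restore her trust would reveal information about $\theta$ through her actions, and the sender could learn from that as well.

## Appendix

### Proof of Lemma 3

**Proof** The bound on $\Pr(\mathcal B^c)$ follows from Hoeffding's inequality and a union bound. Since $\pi$ has bounded density, it suffices to prove (3) when $\theta$ is uniform on $K''$.

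*One step.* For $x\in K'$ and $M\ge1$, let $\Pi_{x,M}$ be the law on $K''$ with density proportional to $e^{-MD(x,\theta)}$. We claim that, for all $z\in K'$,

$$\int\big(1-e^{-D(z,\theta)}\big)\,\Pi_{x,M}(d\theta)\ge\frac d{2M}-CM^{-3/2}. \tag{11}$$

It suffices to treat large $M$. Put $\xi=\sqrt M(\theta-x)$ and $u=\sqrt M(z-x)$. By (1), the quantities $MD(x,\theta)$ and $|\xi|_x^2/2$ differ by $O(|\xi|^3/\sqrt M)$, and both are at least $c|\xi|^2$. The range of $\xi$ contains a centered ball of radius $c\sqrt M$. Hence the density of $\xi$ differs from the $N(0,\Sigma(x))$ density by at most $CM^{-1/2}e^{-c|\xi|^2}$.

On our compact sets, $1-e^{-D(z,\theta)}\ge c|u-\xi|^2/M$. This gives (11) when $|u|$ exceeds a suitable constant. For $|u|$ below that constant, (1) gives

$$1-e^{-D(z,\theta)}\ge\frac{|u-\xi|_x^2}{2M}-CM^{-3/2}(1+|\xi|)^3 .$$

The Gaussian approximation gives $E|u-\xi|_x^2\ge d-CM^{-1/2}$, and (11) follows.

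For $\mu\in[0,1]$, concavity gives $1-e^{-\mu D}\ge\mu(1-e^{-D})$. Therefore

$$\int e^{-\mu D(z,\theta)}\,\Pi_{x,M}(d\theta)\le\exp\Big(-\frac{\mu d}{2M}+CM^{-3/2}\Big). \tag{12}$$

*Iteration.* Put $W_{t_1-1}=1$ and $W_t=W_{t-1}\,1\{\bar G_{n_t}\in K'\}\,e^{-\mu_tD(z_t,\theta)}$. Condition on $(U,G_1,\dots,G_{n_t})$, and suppose that $\bar G_{n_t}\in K'$.

Up to a term free of $\theta$, we have $D(x,\theta)=A(\omega(\theta))-\omega(\theta)\cdot x$, which is affine in $x$. So each earlier loss acts on the posterior like $\mu_s$ additional observations with mean $z_s$. This is the conjugacy of Diaconis and Ylvisaker (1979). Thus the posterior density times $W_{t-1}$ is a multiple of the density of $\Pi_{x,M_t}$, where

$$x=\frac1{M_t}\Big(n_t\bar G_{n_t}+\sum_{t_1\le s<t}\mu_sz_s\Big)\in K'.$$

By (12), $EW_t\le EW_{t-1}\exp\big(-\mu_td/(2M_t)+CM_t^{-3/2}\big)$. Since $M_t\ge c_0t$, the error terms have a bounded sum. This proves (3). ∎

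### Proof of Lemma 4

**Proof** Norms and gradients here refer to $\langle\cdot,\cdot\rangle_\theta$, and $\delta\le1$. Let $\phi(x)=|x|^2/2$ for $|x|\le\delta$, and let $\phi(x)=\delta|x|-\delta^2/2$ otherwise. Its gradient $g=\nabla\phi(x)$ is $1$-Lipschitz and satisfies

$$|g|=\min\{|x|,\delta\},\qquad\langle g,x\rangle=\phi(x)+|g|^2/2,\qquad\phi(x)\ge|g|^2/2 .$$

Put $\beta=1-1/a$ and $V_t=(\beta/a)(t+a)\,\phi(m_t-\theta)\ge0$. Fix $t$, and write $x=m_{t-1}-\theta$, $g=\nabla\phi(x)$ and $X=Y_t-\theta$. The Lipschitz bound and (4) give

$$V_t-V_{t-1}\le\frac\beta a\phi(x)-\beta\langle g,x\rangle+I_t\le-\frac{\beta+\beta^2}2|g|^2+I_t,$$

where

$$I_t=\beta\langle g,X\rangle+\frac{a-1}{2t}|X-x|^2 .$$

Since $|I_t|\le C(|g|+1/t)$, expanding the exponential gives

$$\log E_P[e^{I_t}\mid\text{past}]\le\frac{(a-1)(d+|x|^2)}{2t}+\frac{\beta^2}2|g|^2+C\Big(|g|^3+\frac{|g|}t+\frac1{t^2}\Big).$$

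The vector $x$ is bounded, so $|x|^2\le C|g|/\delta$. Also, $|g|/(\delta t)\le\delta|g|^2+\delta^{-3}t^{-2}$. Hence, with $C$ independent of $\delta$,

$$\log E_P[e^{V_t-V_{t-1}}\mid\text{past}]\le-\Big(\frac\beta2-C\delta\Big)|g|^2+\frac{(a-1)d}{2t}+\frac{C_\delta}{t^2}.$$

Subtracting the sum of these bounds from $V_t-V_0$ and exponentiating gives a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it stays below $e^u$ with probability at least $1-e^{-u}$. Since $V_t\ge0$, on that event we have, for all $n$,

$$\Big(\frac\beta2-C\delta\Big)T_n\le u+\frac{(a-1)d}2\log n+C_\delta .$$

As $(a-1)/\beta=a$, this gives (5) for small $\delta$. ∎

### Proof of Theorem 6

**Proof** If $\gamma<1$, apply Theorem 2 ii) with $\alpha_n=1/2$ and $\eta=1-\gamma$. Then $\Pr_\theta(\tau>n)\ge1/n$ for large $n$, so $E_\theta\tau=\infty$.

If $\gamma>1$, define $a^*\in(1,1/h)$ by $1-ha^*=(1-h)/\gamma$. Then

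$$\frac d2(1-h)(1-ha^*)=1,\qquad\frac{h(1-ha^*)}{a^*-1}=\frac{h^2}{\gamma-1}.$$

For $1<a<a^*$ and small $\eta$, the bound (8) is summable in $n$. It gives $E\tau_\alpha\le C\alpha^{-h(1-ha)/(a-1)-\eta}$. Letting $a\uparrow a^*$ and $\eta\downarrow0$ proves the upper bound.

For the lower bound, take $\lambda=(\gamma-1)^2/(\gamma h^2)$, for which $\Gamma(\lambda)=1/\gamma$. Put $n=\lfloor\alpha^{-1/\lambda}\rfloor$, so that $\alpha\le n^{-\lambda}$. For small $\alpha$, Theorem 2 ii) gives

$$E\tau\ge n\Pr(\tau>n)\ge n^{1-1/\gamma-\eta}.$$

Finally, $(1-1/\gamma)/\lambda=h^2/(\gamma-1)$. ∎

### Proof of Theorem 7

**Proof** Let $Q$ be the law of the naive sender's stream. Given the past, with $x=m_{t-1}-\theta$, the density of $Y_t$ relative to $P_\theta$ is $1+\varepsilon\langle x,Y_t-\theta\rangle_\theta+O(|x|^2)$, and it is at least $1-\varepsilon$. Repeat the computation of (9) and (10) with $\ell=a=1$, so that $R=P$. For the first $n$ pieces it gives

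$$\log\frac{dP}{dQ}=\frac{d\varepsilon^2}2\log n+O(\sqrt{\log n})\quad\text{in }L^1(P).$$

At the times $n_i=\lceil e^{i^3}\rceil$, $i\ge i_0$, stop if $dP/dQ<n_i^{d\varepsilon^2/2-\eta/2}$. By Markov's inequality, the level is at most $\sum_{i\ge i_0}Ci^{-3/2}$, which is below $\alpha$ for large $i_0$. The $Q$-probability of passing the $i$th check is at most $n_i^{-d\varepsilon^2/2+\eta/2}$. The result follows because $\log n_{i+1}/\log n_i\to1$. ∎

### Proof of Theorem 8

**Proof** *i)* Replacing $f$ by $f/2$, we may assume $f(t)\le t/2$. Put

$$\mu_t=\frac{f(t)}{2t},\qquad V_n=\sum_{t\le n}\frac{\mu_t^2}t\to\infty,\qquad H_n=\sum_{t\le n}\mu_t\Big(D([\bar Y_t],\theta)-\frac d{2t}\Big).$$

From $\mu_s\mu_t\le(\mu_s^2+\mu_t^2)/2$ we obtain

$$\sum_{s<t\le n}\mu_s\mu_t/t^2\le V_n. \tag{13}$$

Under $P$, replacing $D([\bar Y_t],\theta)$ by $|\bar Y_t-\theta|_\theta^2/2$ changes $H_n$ by $O(1)$ in $L^1$, and the new sum has mean zero. For $s\le t$, the covariance of $|\bar Y_s-\theta|_\theta^2$ and $|\bar Y_t-\theta|_\theta^2$ is at most $C/t^2$. By (13), the new sum has variance at most $CV_n$. Thus $P(H_n>dV_n/4)\le C/V_n$.

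Choose an infinite sequence of times along which these bounds sum to at most $\alpha$. Stop at the first of these times at which $H_n>dV_n/4$. This rule has level $\alpha$.

Now fix a sender who keeps the schedule. Let $\mathcal A$ be the event that $F_t\ge f(t)$ for all $t\ge t_1$. The integers $n_t=\min_{s\ge t}\lceil s-f(s)\rceil$ are nondecreasing and satisfy $t/2\le n_t\le t-f(t)+1$. On $\mathcal A$ we have $N_t\le n_t$ for all $t\ge t_1$.

Apply Lemma 3 with $z_t=[\bar Y_t]$ if $N_t\le n_t$, and $z_t=m_0$ otherwise. By convexity,

$$\frac1{M_t}-\frac1t\ge\frac{t-M_t}{t^2}\ge\frac{2t\mu_t-1-\sum_{s<t}\mu_s}{t^2}.$$

With (13), this gives $\sum_{t=t_1}^n\mu_t(1/M_t-1/t)\ge V_n-C(t_1)$. Hence $E[1_{\mathcal A\cap\mathcal B}\,e^{-H_n}]\le C(t_1)e^{-dV_n/2}$, and

$$\Pr(\mathcal A\cap\mathcal B\cap\{H_n\le dV_n/4\})\le C(t_1)e^{-dV_n/4}\to0 .$$

So $\Pr(\tau=\infty)\le\Pr(\mathcal A^c)+\Pr(\mathcal B^c)$, which tends to zero as $t_1\to\infty$.

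*ii)* Monotonicity and summability imply $f(t)/t\to0$. Set $\varepsilon_t=0$ for $t\le t_0$, and afterwards set

$$\varepsilon_t=\min\{1/2,\ 8f(2t)/t+t^{-1/2}\}.$$

Then $\sum_t\varepsilon_t^2/t<\infty$. Also, $EF_t\to\infty$ and $EF_t\ge2f(t)$ for large $t$. The strong law for independent indicators gives $F_t/EF_t\to1$, so the schedule is kept.

Draw each fake from $P_{[\bar Y_{t-1}]}$. By (1), the Kullback–Leibler divergence of $P_\theta$ from the conditional law of $Y_t$ is at most $C\varepsilon_t^2|\bar Y_{t-1}-\theta|^2$. By the chain rule, the law $Q$ of the stream satisfies $\mathrm{KL}(P\|Q)\le C\sum_{t>t_0}\varepsilon_t^2/t$ at every horizon. For large $t_0$, Pinsker's inequality gives the claim. ∎

### Proof of Theorem 9

**Proof** *i)* Let $\eta'>0$ be small. Stop at time $n$ if $n|\bar Y_n-\theta|_\theta^2>\kappa+\eta'$, and otherwise never stop. The central limit theorem holds uniformly on $K$, so this rule has level $\alpha$ for large $n$.

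Put $M=\lceil(1-\varepsilon+\eta')n\rceil$. By Azuma's inequality, $N_n\le M$ with probability $1-o(1)$, uniformly over senders. On that event $\bar Y_n$ equals a function $z$ of $(U,G_1,\dots,G_M)$. It remains to bound $\Pr(n|z-\theta|_\theta^2\le\kappa+\eta')$.

At an arbitrarily small cost in total variation, replace $\pi$ by a prior with a continuous density supported in $K'$. By the Bernstein–von Mises theorem, the total variation distance between the posterior and $N(\bar G_M,\Sigma(\bar G_M)/M)$ tends to zero in probability. This posterior does not depend on the sender. By Anderson's lemma, among translates of an ellipsoid, the one centered at the mean has the greatest Gaussian measure. (For both results, see van der Vaart (1998), Chapters 10 and 8.) Since $\Sigma$ is continuous, the probability is at most $\Psi((1-\varepsilon+\eta')(\kappa+\eta'))+o(1)$. This proves i).

*ii)* Choose $\rho>\varepsilon/(1-\varepsilon)$, and put $h(s)=1/(1+\rho s)$. Then $\int_0^1(1-h(s)^2)\,ds=\rho/(1+\rho)>\varepsilon$. Choose $s_*>0$ so small that the integral over $[s_*,1]$ still exceeds $\varepsilon$. Apply Lemma 5 with $H=[h(1),h(s_*)]$ and tolerance $\eta'$.

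Let $s_j=(j-1)\ell/n$ and $J=\lceil n/\ell\rceil$. In block $j\le J$, the sender sends no fakes if $s_j\le s_*$. Otherwise he plays an echo block with parameters $h(s_j)$ and $[\bar Y_{(j-1)\ell}]$. For large $n$ he meets the requirement. Sums below run over the blocks with $s_j>s_*$.

Work under $P$, and put $W_j=n^{-1/2}\sum_{t\le(j-1)\ell}(Y_t-\theta)$. With probability tending to one, none of the projections is active. Let $\psi(s)=(1-h(s))/s=\rho/(1+\rho s)$. Expanding the logarithm of (6) gives

$$\log\frac{dQ}{dP}=\sum_j\psi(s_j)\langle W_j,W_{j+1}-W_j\rangle_\theta-\frac\ell{2n}\sum_j\psi(s_j)^2|W_j|_\theta^2+e_n+o_P(1),$$

where $\limsup_n E|e_n|\le C(s_*)\eta'$. Indeed, the cubic remainders have total expectation $O(n^{-1/2})$. Replacing the squared terms by their conditional means adds variance $O(1/n)$. The terms $\Delta$ are martingale differences with total variance at most $C\eta'^2\log(1/s_*)+o(1)$, and the Cauchy–Schwarz inequality bounds their cross terms.

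Now use

$$2\langle W_j,W_{j+1}-W_j\rangle_\theta=|W_{j+1}|_\theta^2-|W_j|_\theta^2-|W_{j+1}-W_j|_\theta^2$$

and sum by parts. Since $\psi'=-\psi^2$, the second sum cancels up to $o_P(1)$. With $j_*$ the first active block, the law of large numbers leaves

$$\log\frac{dQ}{dP}=\frac{\psi(1)}2|W_{J+1}|_\theta^2-\frac{\psi(s_*)}2|W_{j_*}|_\theta^2-\frac d2\int_{s_*}^1\psi(s)\,ds+e_n+o_P(1).$$

At $\rho=\varepsilon/(1-\varepsilon)$ we have $\psi(1)=\varepsilon$ and $\int_0^1\psi=-\log(1-\varepsilon)$. Take $\rho$ close to this value, then $s_*$ small, and then $\eta'$ small. For large $n$, and uniformly in $\theta$, the ratio $dQ/dP$ is then as close in distribution as we wish to

$$\mathcal L=(1-\varepsilon)^{d/2}e^{\varepsilon|W|^2/2},\qquad W\sim N(0,I_d).$$

This is the likelihood ratio of $N(0,I_d/(1-\varepsilon))$ to $N(0,I_d)$.

Let $l$ be the value of $\mathcal L$ at $|W|^2=\kappa$. Every rule of level $\alpha$ satisfies

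$$Q(\tau>n)\ge E_P\min\{dQ/dP,\,l\}-l\alpha .$$

The right side can be made arbitrarily close to

$$E\min\{\mathcal L,l\}-l\alpha=E[\mathcal L;\ |W|^2\le\kappa]=\Psi((1-\varepsilon)\kappa).\qquad∎$$
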